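# Balancing Deep Networks by Two Sweeps: The Optimal Asymptotic Rate for Deterministic Matrix–Vector Methods

Claude

*Autonomous unpublished manuscript*

## Abstract

The hidden neurons of a ReLU network can be rescaled without changing its function. Equi-normalization (ENorm) converges to the rescaling of minimum $\ell_p$ norm, but at depth $q$ it can need order $q^2$ cycles per digit of accuracy. We give an algorithm whose cycles use the same number of matrix–vector products. It applies to every feedforward network whose hidden neurons each have a nonzero incoming and a nonzero outgoing weight. From any starting point, its plain step contracts the objective gap by $1-1/q$, whatever the widths and weights. After a weight-dependent initial phase, momentum makes all rescaling coefficients converge at an explicit rate $\rho_q\approx1-4/\sqrt q$ per cycle. For every $q\ge3$, this asymptotic rate is exactly optimal among deterministic algorithms that access the layers through matrix–vector products, when widths may grow with the number of cycles.

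## 1 Introduction

Many weight vectors represent the same ReLU network. Multiplying the incoming weights of a hidden neuron by a positive number and dividing its outgoing weights by that number preserves the function, while changing both the gradients and the weight decay penalty. The representative of smallest norm is therefore a natural one to compute.

Stock, Graham, Gribonval and Jégou (2019) compute it with ENorm, which balances one hidden layer at a time. Their main theorem states that the iterates converge to the unique minimizer. It gives no rate, and the method slows down with depth. Already on networks of width one, a cycle may multiply the error by $\cos^2(\pi/q)\approx1-\pi^2/q^2$.

We replace the local updates of ENorm by two sweeps. A forward sweep spreads the incoming norm of each neuron over the remaining layers. A backward sweep reports to each neuron how large the weights ahead of it are. Under the connectivity assumption of the ENorm theorem, we prove the following.

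- The plain step contracts the objective gap by $1-1/q$ from any starting point. The sweeps also compute an upper bound on this gap.
- With momentum, the logarithms of all rescaling coefficients reach accuracy $\varepsilon$ in $O(\sqrt q\log(1/\varepsilon))$ cycles, after an initial phase whose length depends on the network but not on $\varepsilon$.
- No deterministic matrix–vector algorithm has a better worst-case asymptotic rate. For odd $q\ge3$, this rate is $\big((\sqrt q-1)/(\sqrt q+1)\big)^2$.
- The two upper bounds cover biases, convolutions and learned skip-connections.

Section 2 discusses earlier work. Section 3 presents the algorithm and the main theorem, and Section 4 applies them to convolutional architectures. Proofs are in Appendix A.

## 2 Related work

**Balancing networks.** Saul (2023) gives convergent parallel updates for mixed norms. Baldi et al. (2024) treat more general architectures and update orders. Leroy, Nurisso and Vaccarino (2026) prove existence, uniqueness and convergence on directed acyclic graphs, for any prescribed imbalance. C. H. Stock et al. (2021) prove exponential stability of a continuous balancing dynamics. To our knowledge, none of these works gives a rate that depends on the depth alone.

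**Balancing matrices.** Merging all input and output neurons into one vertex turns our problem into the matrix balancing problem of Osborne (1960). Following Ostrovsky et al. (2017) and Altschuler and Parrilo (2023), Cai et al. (2025) show that Osborne's iteration reaches relative $\ell_1$ imbalance $\varepsilon$ in $O(\varepsilon^{-1}\min(\varepsilon^{-1},d)\log\kappa_A)$ cycles. Here $d$ is the diameter of the graph and $\kappa_A$ measures the range of the entries. Newton-type methods (Cohen et al., 2017) and almost-linear time flow algorithms (Chen et al., 2022) reach high accuracy using Laplacian solvers or dynamic graph data structures.

**Preconditioning and lower bounds.** Several of our tools are classical. The linearization of our sweeps is a preconditioner of generalized SSOR type (Axelsson, 1972), applied without an additional product as in Eisenstat (1981). Such preconditioners are known to take the square root of the condition number of elliptic model problems. Our plain step resembles generalized iterative scaling (Darroch and Ratcliff, 1972), and our momentum step is Polyak's (1964). The lower bound combines the resisting oracle of Nemirovski and Yudin (1983) with vertex rounding in the style of Beck and Fiala (1981), which keeps the matrices nonnegative.

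**Positioning.** What is new here is the nonlinear form of the sweeps, their global contraction, and the exact match between the upper and lower rates. On feedforward networks, we replace the polynomial dependence on $1/\varepsilon$ in the bound of Cai et al. by a logarithmic one. The algorithms of Cohen et al. and Chen et al. work with individual entries. Our lower bound does not apply to them, and their running time bounds can be better than ours at very large depth.

## 3 Two-sweep normalization

### 3.1 Notation and definitions

A network is a finite directed acyclic graph whose edges carry the nonzero weights $W_{uv}$. Its neurons are inputs $I$ (sources), outputs $O$ (sinks) and hidden neurons $H$. **We assume throughout that each hidden neuron has an incoming and an outgoing edge.** Isolated inputs and outputs are discarded.

The *depth* $q$ is the number of edges of a longest path. We take $q\ge3$, since otherwise one ENorm cycle is exact. A network is *layered* if every input–output path has $q$ edges. Networks given by matrices $W_1,\dots,W_q$, as in the ENorm theorem, are layered.

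Let $r_v$ be one plus the length of a longest path from $v$ to an output, and let $\theta_v=1-1/r_v$. Thus $r_v=1$ on $O$, $2\le r_v\le q$ on $H$, and $r_v\le r_u-1$ on every edge $uv$. In layer $k$ of a layered network, $r_v=q-k+1$. Finally, set

$$
\kappa=\frac{\lfloor (q+1)^2/4\rfloor}{q},\qquad \rho=\rho_q=\frac{\sqrt\kappa-1}{\sqrt\kappa+1}.
$$

### 3.2 Objective function

Fix $p>0$ and let $A_{uv}=|W_{uv}|^p$. We encode a rescaling coefficient $d_v>0$ by $y_v=p\log d_v$, with $y=0$ on $I\cup O$. The energy of an edge, the energy entering a neuron, and the ENorm objective are

$$
f_{uv}=A_{uv}e^{y_v-y_u},\qquad m_v=\sum_u f_{uv},\qquad \varphi(y)=\sum_{uv}f_{uv}.
$$

Every hidden neuron lies on an input–output path, so the sublevel sets of $\varphi$ are compact and a minimizer $y^*$ exists. It is unique, as Lemma 3 also shows. Stars denote values at $y^*$. Stationarity means that

$$
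\sum_w f^*_{vw}=m_v^*\qquad(v\in H).\tag{1}
$$

Two quantities control the initial phase of the algorithm:

$$
\Gamma=\frac{\varphi^*}{\min_{v\in H}m^*_v},\qquad
\Delta=\begin{cases}1+\log(\varphi(0)/\varphi^*)&\text{for layered networks},\\ \varphi(0)/\varphi^*&\text{otherwise.}\end{cases}
$$

### 3.3 The algorithm

The state is a vector $\gamma\in\mathbf R^H$. A *cycle* consists of two sweeps.

**Forward sweep.** In topological order, compute

$$
c_v=\sum_uA_{uv}e^{-y_u},\qquad y_v=\gamma_v-\theta_v\log c_v\quad(v\in H),\qquad m_v=e^{y_v}c_v.\tag{2}
$$

The map $\gamma\mapsto y$ is a bijection of $\mathbf R^H$.

**Backward sweep.** Set $\mu=m$ on $O$. In reverse topological order, compute

$$
\nu_v=\sum_w f_{vw}\frac{\mu_w}{m_w}=e^{-y_v}\sum_wA_{vw}\frac{\mu_w}{c_w},\qquad \mu_v=m_v^{1-\theta_v}\nu_v^{\theta_v}\qquad(v\in H).\tag{3}
$$

The sweeps return a residual $s$ and a certificate $g$:

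$$
s_v=\log\frac{\nu_v}{m_v},\qquad g_v=m_v+(r_v-1)\nu_v-r_v\mu_v,\qquad g=\sum_{v\in H}g_v.
$$

Each $g_v$ is nonnegative by the arithmetic–geometric mean inequality (AM–GM). Operations on vectors below are coordinate-wise.

> **Algorithm 1: Two-sweep normalization**
>
> Start from $\gamma^{(0)}_v=\theta_v\log\sum_uA_{uv}$, which corresponds to $y^{(0)}=0$. For $t=0,1,\dots$:
>
> 1. Run both sweeps at $\gamma^{(t)}$ to obtain $y^{(t)},m,\varphi,s,g$.
> 2. The first time that $g\le\varphi\cdot\big(\min_H m_v/(2\varphi)\big)^{30}$, *switch*: set $t_0=t$ and overwrite $\gamma^{(t-1)}$ by $\gamma^{(t)}$.
> 3. If no switch has occurred, take the **plain step**
> $$\gamma^{(t+1)}=\gamma^{(t)}+s/r.$$
> Otherwise take the **momentum step**
> $$\gamma^{(t+1)}=\gamma^{(t)}+(1-\rho)^2\,\theta s+\rho^2(\gamma^{(t)}-\gamma^{(t-1)}).$$

**Cost.** A cycle reads each edge at most twice, and $\gamma^{(0)}$ is obtained during the first forward sweep. For a network given by matrices, write $A_k=|W_k|^p$ entrywise. A cycle then uses at most one product with each $A_k$ and one with each $A_k^\top$. An ENorm cycle, which computes rescaled row and column norms, has the same budget.

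We call an algorithm a *matrix–vector algorithm* if it knows the depth and the widths, and accesses the weights only through products of the $A_k$ or $A_k^\top$ with adaptively chosen real vectors. Arithmetic is exact, and all other computation is unrestricted.

### 3.4 Convergence

**Theorem 1.** *Let $p>0$ and $q\ge3$. Consider networks of depth $q$ in which each hidden neuron has an incoming and an outgoing edge.*

1. **Global contraction.** *A plain step from any $y$ to $y^+$ satisfies*
$$\varphi(y)-\varphi^*\le g\le q\big(\varphi(y)-\varphi(y^+)\big).$$
*Hence $\varphi(y^+)-\varphi^*\le(1-1/q)(\varphi(y)-\varphi^*)$. For layered networks, moreover,*
$$\log\frac{\varphi(y^+)}{\varphi^*}\le\Big(1-\frac1q\Big)\log\frac{\varphi(y)}{\varphi^*}.$$

2. **Acceleration.** *Algorithm 1 switches at a time $t_0\le q\log(\Gamma^{92}\Delta)$, and*
$$\|y^{(t_0+j)}-y^*\|_\infty\le(j+1)\,\rho_q^{\,j}\qquad\text{for all }j\ge0.$$

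3. **Optimality.** *Let $T\ge1$ and $L=2T+1$. Take any deterministic matrix–vector algorithm that uses at most $2T$ products per layer. There is a layered network with widths at most $4qL^3$, with $\Gamma\le32q^2L^3$ and with $\varphi(0)\le4\varphi^*$, on which its output $y$ satisfies*
$$\|y-y^*\|_\infty\ge\frac{\rho_q^{\,T}}{400\,q^2L}.$$

Since $\log(1/\rho_q)\ge2/\sqrt\kappa$, part 2 gives accuracy $\varepsilon\in(0,1)$ in

$$O\big(q\log(\Gamma\Delta)+\sqrt q\log(1/\varepsilon)\big)$$

cycles. On the networks satisfying the bounds of part 3, we have $t_0=O(q\log(qT))$. Let $E_T$ be the smallest worst-case error on this class that a deterministic matrix–vector algorithm can achieve with $2T$ products per layer. Parts 2 and 3 together give

$$\lim_{T\to\infty}E_T^{1/T}=\rho_q.$$

By part 1 and Lemma 3(c), plain steps alone reach relative $\ell_1$ imbalance $\varepsilon$ in $O(q\log(2\Delta/\varepsilon))$ cycles, with no dependence on $\Gamma$.

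### 3.5 Comparison with ENorm

At width one, ENorm updates the error $e=y-y^*$ by $e_k\leftarrow(e_{k-1}+e_{k+1})/2$ for $k=1,\dots,q-1$. This is the classical Gauss–Seidel iteration on a path. One cycle multiplies the vector $e_k=\cos^k(\pi/q)\sin(k\pi/q)$ by exactly $\cos^2(\pi/q)$. This vector is the initial error when $A_k=\exp(e_k-e_{k-1})$. The two rates give the following asymptotic numbers of cycles per decimal digit.

| Depth $q$ | 10 | 50 | 100 |
|---|---|---|---|
| ENorm, on this example | 23 | 583 | 2333 |
| Algorithm 1, upper bound for every network | 1.8 | 4.1 | 5.8 |

## 4 Extension to CNNs

Parts 1 and 2 use only the graph and the positive numbers $A_{uv}$. They therefore apply to the other rescalings described by Stock et al. (2019).

**Convolutions and max-pooling.** Use one neuron per channel, and let $A_{uv}$ be the sum of the $p$-th powers of the absolute kernel entries from channel $u$ to channel $v$. Max-pooling commutes with positive channel scalings.

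**Learned skip-connections.** A learned shortcut adds edges to the acyclic graph. Algorithm 1 then minimizes the exact norm of all weights, shortcuts included.

**Biases and asymmetric scaling.** Biases can be rescaled along with their neurons and left out of the objective. They can also be included as edges from a constant input. Positive layer-dependent penalties are absorbed into $A$.

## 5 Concluding remarks

With the per-cycle budget of ENorm, the asymptotic cost of a digit of accuracy falls from order $q^2$ cycles to about $(\log 10)\sqrt q/4$. No deterministic matrix–vector algorithm does better in the worst case.

**Discussion.** The accelerated rate is proved only after the initial phase. The switching threshold was chosen to keep the proof short and lies far below standard floating-point precision. The plain step needs no threshold. We do not know whether the factor $q$ in the initial phase can be reduced to $\sqrt q$. The lower bound does not cover randomized algorithms. We report no experiments and make no claim about training accuracy.

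## Appendix A: Proofs

We drop the index $v$ in formulas that concern a single neuron.

### A.1 Global contraction

Run the sweeps at $y$. Extend $\nu$ to the inputs by the first formula of (3), and let $N=\sum_{u\in I}\nu_u$. For a second point $y'$, put

$$
X_u=e^{y_u-y'_u},\qquad Z_v=\sum_u\frac{f_{uv}}{m_v}X_u=\frac{c'_v}{c_v}.
$$

Then $X=1$ on $I\cup O$ and $m'_v=m_vZ_v/X_v$. Exchanging sums gives

$$
\sum_{H\cup O}\mu_vZ_v=N+\sum_H\nu_vX_v.\tag{4}
$$

Taking $y'=y$ and using $\mu=m$ on $O$, we get

$$
\varphi(y)=N+\sum_H(m_v+\nu_v-\mu_v).\tag{5}
$$

For $r\ge1$ and $x>0$, let $\chi_r(x)=r(x^{1/r}-1)$. This function is concave in $x$ and nonincreasing in $r$.

**Lemma 1 (certificate).** *For every $y'$, $\varphi(y')\ge\varphi(y)-g$.*

*Proof.* At a hidden neuron, AM–GM gives $mZ/X+(r-1)\nu X^{1/(r-1)}\ge r\mu Z^{1/r}$. Equivalently,

$$
m'-m+g_v\ge\mu\,\chi_r(Z)-\nu\,\chi_{r-1}(X).
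$$

At an output, $m'-m=\mu\chi_1(Z)$. By concavity, then by $\chi_r(1)=0$ and $r_v\le r_u-1$,

$$
\sum_{H\cup O}\mu_v\chi_{r_v}(Z_v)\ge\sum_{uv}f_{uv}\frac{\mu_v}{m_v}\chi_{r_v}(X_u)\ge\sum_H\nu_u\chi_{r_u-1}(X_u).
$$

Summing over $H\cup O$ gives $\varphi(y')-\varphi(y)+g\ge0$. ∎

**Lemma 2 (descent).** *A plain step satisfies $\varphi(y^+)\le\varphi(y)-g/q$. For layered networks, it also satisfies $\varphi(y^+)\le\varphi(y)^{1-1/q}(\varphi^*)^{1/q}$.*

*Proof.* **Step 1: one neuron.** Take $y'=y^+$. At a hidden neuron, (2) gives $X=Z^\theta e^{-s/r}$. Also $\mu=me^{\theta s}=\nu e^{-s/r}$. Put $\tilde m=me^{s/(r(r-1))}$. For every $\lambda>0$,

$$
m'=me^{s/r}Z^{1/r}=(\lambda^{1-r}\mu Z)^{1/r}(\lambda\tilde m)^\theta,\qquad
\lambda^{2-r}\nu X=(\lambda^{1-r}\mu Z)^{\theta}(\lambda\mu)^{1/r}.
$$

Apply AM–GM to both products and add:

$$
m'+\lambda^{2-r}\nu X\le\lambda^{1-r}\mu Z+\lambda a_v,\qquad a_v:=\theta\tilde m+\mu/r.\tag{6}
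$$

Next,

$$
(r-1)(\tilde m-m)=m\chi_{r-1}(e^{s/r})\le m(e^{s/r}-1)\le me^{\theta s}(e^{s/r}-1)=\nu-\mu.
$$

The last inequality holds because $e^{\theta s}-1$ and $e^{s/r}-1$ have the same sign. Hence $a_v\le\theta m+\nu/r=m+\nu-\mu-g_v/r$. By (5) and $r_v\le q$,

$$
\sum_Ha_v\le\varphi(y)-N-g/q.\tag{7}
$$

**Step 2: general networks.** Sum (6) with $\lambda=1$, add $m'=\mu Z$ on $O$, and use (4). This gives $\varphi(y^+)\le N+\sum_Ha_v$. The first claim follows from (7).

**Step 3: layered networks.** Now $r_v=r_u-1$ on every edge, and $r=q+1$ on $I$. The exchange of sums used for (4) also gives

$$
\sum_{H\cup O}\lambda^{1-r}\mu Z=\lambda^{1-q}N+\sum_H\lambda^{2-r}\nu X,\qquad
\sum_{H\cup O}r\mu=qN+\sum_H(r-1)\nu.
$$

The second identity says that $g=\varphi(y)-qN$, so $qN\le\varphi^*$ by Lemma 1. The first identity, with (6) and (7), then yields

$$
\varphi(y^+)\le\lambda^{1-q}\varphi^*/q+\lambda(1-1/q)\varphi(y).
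$$

Choose $\lambda=(\varphi^*/\varphi(y))^{1/q}$. ∎

Lemmas 1 and 2 prove part 1 of Theorem 1.

### A.2 Acceleration

Write $m_\star=\min_Hm^*_v$. A longest path contains $q-1$ hidden neurons, and the last of them feeds only outputs. By (1), $\varphi^*\ge qm_\star$, so $\Gamma\ge q\ge3$.

Since $\log c_v$ is 1-Lipschitz in $y$ for the sup norm, (2) gives

$$
\|\gamma-\gamma^*\|_\infty\le2\|y-y^*\|_\infty,\qquad\|y-y^*\|_\infty\le q\|\gamma-\gamma^*\|_\infty.\tag{8}
$$

Here and in A.3, let $\ell=\lfloor q/2\rfloor$ and $\ell'=q-1-\ell$. Then

$$
\kappa=\frac{(\ell+1)(\ell'+1)}q,\qquad\kappa-1=\frac{\ell\ell'}q,\qquad\sqrt\kappa=\frac{1+\rho}{1-\rho}.\tag{9}
$$

We have $4/3\le\kappa\le q$, and hence $\rho\ge7-4\sqrt3>1/14$.

**Lemma 3 (consequences of a small gap).** *Let $D=\varphi(y)-\varphi^*$.*

- *(a) $D\ge\frac{m_\star}{3}\min\big(1,\|y-y^*\|_\infty^2/q^2\big)$.*
- *(b) If $D\le m_v/7$, then $m_v^*\ge m_v/2$. If $D\le m_v^*/7$, then $m_v\ge m_v^*/2$.*
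- *(c) $\|\nabla\varphi(y)\|_1\le4\sqrt{D\,\varphi(y)}$.*

*Proof.* Let $\delta=y-y^*$ and $\psi(x)=e^x-1-x\ge0$. By (1),

$$D=\sum_{uv}f^*_{uv}\psi(\delta_v-\delta_u).$$

Put $\alpha_v=\delta_v-\sum_uf^*_{uv}\delta_u/m^*_v$. Keeping only the edges into $v$ gives $D\ge m_v-m_v^*-m_v^*\alpha_v$. By Jensen's inequality, $\alpha_v\le\log(m_v/m_v^*)$. Therefore

$$D\ge m_v^*\psi(\alpha_v)\qquad\text{and}\qquad D\ge m_v^*\psi\big(\log(m_v/m_v^*)\big).$$

The first bound gives (a), since $\psi(x)\ge\min(1,x^2)/3$ and, by induction along the graph, $\|\delta\|_\infty\le q\max_H|\alpha_v|$.

The second bound exceeds $\frac{1-\log2}{2}m_v$ when $m_v^*<m_v/2$. It exceeds $(\log2-\frac12)m_v^*$ when $m_v<m_v^*/2$. Both constants are larger than $1/7$, which gives (b).

Finally, $\psi(x)\ge(e^{x/2}-1)^2$, so $D\ge\sum(\sqrt f-\sqrt{f^*})^2$. By Cauchy–Schwarz, $\|f-f^*\|_1\le2\sqrt{D\varphi(y)}$. By (1), $\|\nabla\varphi(y)\|_1\le2\|f-f^*\|_1$. This gives (c). ∎

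Define $G(\gamma)=-\theta s$, extended by zero on $O$. By (1) and backward induction, $\nu=\mu=m$ on $H$ at $\gamma^*$. Thus $G(\gamma^*)=0$. Let $J$ be the Jacobian of $G$ at $\gamma^*$, and equip $\mathbf R^H$ with the inner product

$$\langle h,h'\rangle=\sum_H m_v^*h_vh'_v/\theta_v.$$

**Lemma 4 (spectrum).** *$J$ is self-adjoint for this inner product, with spectrum in $[1,\kappa]$.*

*Proof.* All quantities are evaluated at the optimum, and we omit the stars.

**Step 1: a Dirichlet form.** The derivative $Y$ of $y$ in a direction $h$ vanishes on $I\cup O$ and satisfies

$$Y_v=h_v+\theta_v\xi_v\quad(v\in H),\qquad\text{where }\xi_v=\sum_uf_{uv}Y_u/m_v.$$

Equation (3) reads $m_ve^{-G_v/\theta_v}=\sum_wf_{vw}e^{-G_w}$. Differentiating gives

$$
\frac{m_v}{\theta_v}(Jh)_v-\sum_wf_{vw}(Jh)_w=\sum_uf_{uv}(Y_v-Y_u)+\sum_wf_{vw}(Y_v-Y_w).
$$

Let $Y',\xi'$ correspond to a second direction $h'$. Multiply by $Y'_v$ and sum over $H$. The left side becomes $\sum_Hm_v(Jh)_v(Y'_v/\theta_v-\xi'_v)$, so

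$$
\langle Jh,h'\rangle=\sum_{uv}f_{uv}(Y_v-Y_u)(Y'_v-Y'_u).
$$

Thus $J$ is self-adjoint. With $P_v=\sum_uf_{uv}Y_u^2/m_v\ge\xi_v^2$, we have

$$
\langle Jh,h\rangle=\sum_{H\cup O}m_v\mathcal E_v,\qquad\mathcal E_v=(Y_v-\xi_v)^2+P_v-\xi_v^2.
$$

At an output, $\mathcal E_v=P_v$. At a hidden neuron, expanding $h=Y-\theta\xi$ shows that

$$
(Y-\xi)^2+\frac{Y^2}{r-1}=\frac{\xi^2}r+\frac{h^2}\theta.\tag{10}
$$

**Step 2: lower bound.** By (10), $\mathcal E_v\ge h^2/\theta+P/r-Y^2/(r-1)$ on $H$. By (1),

$$\sum_{H\cup O}\frac{m_vP_v}{r_v}=\sum_{uv}\frac{f_{uv}Y_u^2}{r_v}\ge\sum_H\frac{m_uY_u^2}{r_u-1}.$$

Hence $\langle Jh,h\rangle\ge\langle h,h\rangle$.

**Step 3: upper bound.** Define

$$b_k=\frac{\kappa-1}k+\frac\kappa{q-k}\quad(1\le k\le\ell),\qquad b_k=1\quad(k>\ell),\qquad b_0=b_1.$$

By (9), $b_\ell=1$. For $2\le k\le\ell$,

$$
b_{k-1}-b_k=\frac{\kappa-1}{k(k-1)}-\frac\kappa{(q-k)(q-k+1)}\ge\frac1q\Big(\frac{\ell'}{\ell-1}-\frac{\ell+1}{\ell'+2}\Big)\ge0,
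$$

because $\ell'\ge\ell-1$. So $(b_k)$ is nonincreasing and $b_k\ge1$.

Give neuron $v$ the level $k_v=q+1-r_v$. We claim that at a hidden neuron of level $k$,

$$
(Y-\xi)^2+b_kY^2\le b_{k-1}\xi^2+\kappa h^2/\theta.\tag{11}
$$

- If $k=1$, all predecessors are inputs. Then $\xi=0$ and $Y=h$, and $1+b_1=\kappa/\theta$.
- If $2\le k\le\ell$, put $V_k=k(q-k)/q$, which satisfies $V_k=\theta^2V_{k-1}+\theta$. Cauchy–Schwarz applied to $Y=\theta\xi+h$ gives $Y^2/V_k\le\xi^2/V_{k-1}+h^2/\theta$. Multiply this by $\kappa-1$ and add (10). The result is (11), since $b_i=1/(q-i)+(\kappa-1)/V_i$ for $1\le i\le\ell$.
- If $k>\ell$, then (11) reads $2Y(Y-\xi)\le\kappa h^2/\theta$. From $h=Y/r+\theta(Y-\xi)$ we get $h^2\ge4\theta Y(Y-\xi)/r$. This suffices, because $r\le\ell'+1\le2\kappa$.

Since $b_{k-1}\ge1$, inequality (11) gives $\mathcal E_v\le\kappa h^2/\theta+b_{k-1}P-b_kY^2$ on $H$. On $O$ we have $\mathcal E_v=b_{q-1}P_v$. Levels increase strictly along edges, so by (1),

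$$\sum_{H\cup O}m_vb_{k_v-1}P_v=\sum_{uv}f_{uv}b_{k_v-1}Y_u^2\le\sum_Hm_ub_{k_u}Y_u^2.$$

Summing gives $\langle Jh,h\rangle\le\kappa\langle h,h\rangle$. ∎

**Lemma 5 (remainder).** *For all $e$, $\|G(\gamma^*+e)-Je\|_\infty\le\frac12q^5\|e\|_\infty^2$.*

*Proof.* Differentiate along a line in $\gamma$ whose direction has sup norm one. For a function $\log\sum_iA_ie^{z_i}$, the first derivative is a weighted mean of the $\dot z_i$. The second derivative is a weighted mean of the $\ddot z_i$ plus a variance of the $\dot z_i$.

A path has at most $q-1$ hidden neurons, so (2) gives $|\dot y_v|\le q-1$ and $|\ddot y_v|\le q^3$. By (2) and (3), the vector $z=y-G$ vanishes on $O$ and satisfies

$$z_v=\frac{2y_v}{r_v}-\gamma_v+\theta_v\log\sum_wA_{vw}e^{z_w}\qquad(v\in H).$$

Backward induction gives $|\dot z_v|\le q^2$, and then $|\ddot z_v|\le(q-1)(q^3+q^4)=q^5-q^3$. Hence $|\ddot G_v|\le q^5$ everywhere, and Taylor's formula concludes. ∎

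**Proof of part 2.** Put $\hat\Gamma=\varphi/\min_Hm_v$. The switching test is $g\le\varphi\,(2\hat\Gamma)^{-30}$.

**Step 1: the switch occurs.** Suppose that $\varphi-\varphi^*\le\Gamma^{-91}\varphi^*$. Lemma 3(b) gives $\hat\Gamma\le4\Gamma$, so $2\hat\Gamma\le\Gamma^3$. By part 1, $g\le q(\varphi-\varphi^*)\le\Gamma^{-90}\varphi$, and the test is passed.

By part 1 and the inequality $e^x-1\le2x$ on $[0,1]$, plain steps reach this accuracy within $\lceil q\log(2\Gamma^{91}\Delta)\rceil\le q\log(\Gamma^{92}\Delta)$ iterations.

**Step 2: the switch occurs near the optimum.** When the test is passed, Lemma 1 gives $\varphi-\varphi^*\le\min_Hm_v/7$ and $\varphi\le2\varphi^*$. Lemma 3(b) gives $\Gamma\le2\hat\Gamma$, so $\varphi-\varphi^*\le2m_\star\Gamma^{-29}$. By Lemma 3(a) and (8),

$$\varepsilon_0:=\|\gamma^{(t_0)}-\gamma^*\|_\infty\le2\sqrt6\,q\,\Gamma^{-29/2}\le\Gamma^{-12}.$$

**Step 3: the momentum phase.** Let $e_j=\gamma^{(t_0+j)}-\gamma^*$, with $e_{-1}=e_0$. Define

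$$K=\frac{(1+\rho^2)\,\mathrm{Id}-(1-\rho)^2J}{2\rho}.$$

By Lemma 4 and (9), $K$ is self-adjoint with spectrum in $[-1,1]$. By Lemma 5,

$$e_{j+1}=2\rho Ke_j-\rho^2e_{j-1}+R_j,\qquad\|R_j\|_\infty\le\tfrac12(1-\rho)^2q^5\|e_j\|_\infty^2.$$

Let $U_j$ be the Chebyshev polynomials of the second kind, with $U_{-1}=0$. Solving the recurrence gives

$$e_j=\rho^j\big(U_j(K)-\rho U_{j-1}(K)\big)e_0+\sum_{i=0}^{j-1}\rho^{j-1-i}U_{j-1-i}(K)R_i.$$

We have $|U_j|\le j+1$ on $[-1,1]$, and $m_\star\|h\|_\infty^2\le\langle h,h\rangle\le2\varphi^*\|h\|_\infty^2$. So the operator norm of $U_j(K)$ for the sup norm is at most $(j+1)\sqrt{2\Gamma}$. Consequently,

$$
\|e_j\|_\infty\le\sqrt{2\Gamma}\,(j+1)\rho^j\Big(2\varepsilon_0+\sum_{i=0}^{j-1}\rho^{-1-i}\|R_i\|_\infty\Big).\tag{12}
$$

We show by induction that $\|e_j\|_\infty\le3\sqrt{2\Gamma}(j+1)\rho^j\varepsilon_0$. Assume this for all $i<j$. Since $\sum_{i\ge0}(i+1)^2\rho^i=(1+\rho)/(1-\rho)^3$, the sum in (12) is at most

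$$9q^5\Gamma\sqrt\kappa\,\varepsilon_0^2/\rho\le126\,\Gamma^7\varepsilon_0^2\le126\,\Gamma^{-5}\varepsilon_0\le\varepsilon_0.$$

This closes the induction. Part 2 follows from (8) and $3q\sqrt{2\Gamma}\,\Gamma^{-12}\le1$. ∎

### A.3 Optimality

We reveal every matrix to the algorithm except $C=A_{\ell+1}$. We may assume that it makes exactly $2T$ products with $C$ or $C^\top$. Set

$$\epsilon=\frac1{qL},\qquad\eta=\frac\epsilon{4q},\qquad n=4qL^2.$$

**Step 1: the networks.** Take blocks $j=0,\dots,L$, each of size $n$. The neurons of each layer $0,\dots,\ell$ are indexed by the even blocks. Those of each layer $\ell+1,\dots,q$ are indexed by the odd blocks. Every width is $(T+1)n\le4qL^3$.

Block $j$ carries a vector $\sigma_j\in[-1,1]^n$ with sum zero and with at most $L$ entries different from $\pm1$. Fix $\sigma_0\in\{\pm1\}^n$ with sum zero. The other vectors are chosen in Step 2. For $j$ even and $j'$ odd, the $(j,j')$ block of $C$ is

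$$\frac{\mathbf 1\mathbf 1^\top+\sigma_j\sigma_{j'}^\top}{2n}\quad\text{if }|j-j'|=1,\qquad0\quad\text{otherwise}.$$

Each nonzero block is nonnegative, with row and column sums $1/2$.

Let $\omega_0=\frac12e^{\eta\sigma_0}$, $\omega_L=\frac12\mathbf 1$, and $\omega_j=\mathbf 1$ for the other blocks. Set $A_1=\mathrm{Diag}(\omega^\ell)$ on the even blocks and $A_q=\mathrm{Diag}(\omega^{\ell'})$ on the odd blocks. All remaining matrices are identities. The weights are the entrywise $p$-th roots of the $A_k$, and the connectivity assumption holds.

**Step 2: the adversary.** Extend the $i$-th query vector by zero to all blocks, and write $a^{(i)}_j$ for its part on block $j$. For $j=1,\dots,L$, choose $\sigma_j$ just after query number $\min(j,2T)$, as a vertex of the polytope

$$\{\sigma\in[-1,1]^n:\ \sigma\perp\mathbf 1,\ \ \sigma\perp a_j^{(i)}\text{ for all }i\le\min(j,2T)\}.$$

This polytope contains $0$ and has at most $L$ equality constraints. A vertex therefore has at most $L$ entries different from $\pm1$.

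The answer to query $i$ on block $j$ must be

$$\frac1{2n}\sum_{j'=j\pm1}\Big((\mathbf 1^\top a^{(i)}_{j'})\,\mathbf 1+(\sigma_{j'}^\top a^{(i)}_{j'})\,\sigma_j\Big),$$

where blocks outside $0,\dots,L$ are omitted. By construction, $\sigma_{j'}^\top a_{j'}^{(i)}=0$ for $j'\ge i$. The answer thus involves only $\sigma_0,\dots,\sigma_i$, which have already been chosen.

No answer changes if $\sigma_L$ is replaced by $-\sigma_L$. We obtain two networks on which the algorithm returns the same output. Steps 3–5 apply to each of them.

**Step 3: the optimum.** For even $j$, let $\ell_j=\ell$ and let $x_j=e^{-y^*}$ on block $j$ of layer $\ell$. For odd $j$, let $\ell_j=\ell'$ and let $x_j=e^{y^*}$ on block $j$ of layer $\ell+1$. Put

$$\vartheta_j=\frac{\ell_j}{\ell_j+1}\ge\frac12,\qquad M_j=\frac{\mathbf 1^\top x_j}n,\qquad S_j=\frac{\sigma_j^\top x_j}n.$$

The diagonal layers join each of these neurons to an input or an output by a path of $\ell_j$ edges. By (1), the edges of this path have equal energy. This energy is their geometric mean, namely the corresponding entry of $\omega_jx_j^{-1/\ell_j}$. Applying (1) in layers $\ell$ and $\ell+1$ gives

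$$
x_0=e^{\vartheta_0\eta\sigma_0}(M_1+S_1\sigma_0)^{-\vartheta_0},\qquad x_j=(\bar M_j+\bar S_j\sigma_j)^{-\vartheta_j}\quad(1\le j\le L).\tag{13}
$$

Here a bar denotes the average over the blocks adjacent to $j$. In particular, $\bar M_L=M_{L-1}$ and $\bar S_L=S_{L-1}$.

Let $R=\max_j\|\log x_j\|_\infty$. Each entry in parentheses in (13) is a weighted mean of entries of the $x_j$, so it lies in $[e^{-R},e^R]$. Hence $R\le\frac\ell{\ell+1}(R+\eta)$, that is, $R\le\ell\eta\le\epsilon/8$.

It follows that $m_v^*\in[1/4,2]$ for every non-input neuron. At $y=0$, every $m_v$ is at most $1$. Therefore $\Gamma\le8q(T+1)n\le32q^2L^3$ and $\varphi(0)\le4\varphi^*$.

**Step 4: decay along the blocks.** Let $1\le j\le L$. Since $\sigma_j$ has sum zero, $S_j=\sigma_j^\top(x_j-\bar M_j^{-\vartheta_j}\mathbf 1)/n$. The mean value theorem applied to (13) gives

$$S_j=-\vartheta_j\beta_j\bar S_j,\qquad\beta_j=\frac1n\sum_{i=1}^n\sigma_{j,i}^2\,\zeta_{j,i}^{-1-\vartheta_j},\qquad\zeta_{j,i}\in[e^{-R},e^R].$$

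Since $L/n=\epsilon/4$ and $2R\le\epsilon/4$,

$$\frac1{1+\epsilon}\le\beta_j\le e^{2R}\le1+\epsilon\le\frac1{\vartheta_j}.\tag{14}$$

The numbers $\hat S_j=(-1)^jS_j$ satisfy

$$\hat S_{L-1}=\frac{\hat S_L}{\vartheta_L\beta_L},\qquad\hat S_{j-1}=\frac{2\hat S_j}{\vartheta_j\beta_j}-\hat S_{j+1}\quad(1\le j<L).$$

By (14) and backward induction, they share a sign, and $|S_0|\ge|S_1|\ge\dots\ge|S_L|$.

Put $B_j=2/((1+\rho)\vartheta_j)$ and $\epsilon'=\epsilon\sqrt\kappa\le1/L$. By (9),

$$\vartheta_j\vartheta_{j+1}=1-\frac1\kappa=\frac{4\rho}{(1+\rho)^2},\qquad\text{so}\qquad B_jB_{j+1}=\frac1\rho.$$

We claim that $|S_{j-1}|\le(1+\epsilon')B_j|S_j|$ for $1\le j\le L$. For $j=L$, this follows from (14) and $B_L\ge1/\vartheta_L$. If it holds at $j+1$, then $|S_{j+1}|\ge(1-\epsilon')\rho B_j|S_j|$, and so

$$|S_{j-1}|\le\big((1+\epsilon)(1+\rho)-\rho(1-\epsilon')\big)B_j|S_j|=(1+\epsilon')B_j|S_j|.$$

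This proves the claim. Applying it for $j=1,\dots,2T$ gives

$$|S_0|\le3\rho^{-T}|S_{2T}|.\tag{15}$$

**Step 5: the first block.** The vector $x_0$ equals $M_0\pm S_0$ where $\sigma_0=\pm1$. Take the logarithm of the ratio of these two values in (13). By the mean value theorem,

$$\vartheta_0\eta=S_0/\zeta+\vartheta_0S_1/\zeta'\qquad\text{for some }\zeta,\zeta'\in[e^{-R},e^R].$$

By (14) and $|S_1|\le|S_0|$, the second term has absolute value at most $|S_0|/\zeta$. Hence $S_0>0$ and $S_0\ge\vartheta_0\eta\zeta/2\ge\eta/8$. Since $S_{2T}$ has the sign of $S_0$, inequality (15) gives

$$S_{2T}\ge\eta\rho^T/24.$$

**Step 6: separating the two networks.** The vector $\sigma_L$ of the first network has sum zero, and $n>2L$. It therefore takes both values $1$ and $-1$, say at neurons $u$ and $v$ of layer $\ell+1$. For this network, (13) gives

$$y^*_v-y^*_u=\vartheta_L\log\frac{M_{2T}+S_{2T}}{M_{2T}-S_{2T}}\ge\frac{S_{2T}}2\ge\frac{\eta\rho^T}{48}.$$

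In the second network the roles of $u$ and $v$ are exchanged, so $y^*_v-y^*_u\le-\eta\rho^T/48$. The algorithm returns the same $y$ on both. On at least one of them,

$$\|y-y^*\|_\infty\ge\frac{\eta\rho^T}{96}=\frac{\rho^T}{384\,q^2L}.$$

This proves part 3 and completes the proof of Theorem 1. ∎
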